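# Sharp Rates for Spectral Learning of POMDPs under Arbitrary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of an undercomplete POMDP from one trajectory of length $T$. The collecting policy is arbitrary: it may be deterministic, depend on the whole history, and be unknown to the learner. Existing guarantees either require forced exploration or contain conditioning factors that depend on the policy. We ask what $N$ plays of an action $a$ guarantee by themselves. Suppose that some action regularly follows two different observations. We show that, for almost every POMDP, the worst-case error on the transition matrix of $a$ scales as $N^{-1/2}(T/N)^{1/d_a}$, with matching exponents in the upper and lower bounds. The number $d_a\in(0,1]$ measures how well the *other* actions can steer the belief towards a hyperplane. Consequently, the number of plays that guarantees learning has a sharp threshold exponent $2/(2+d_a)$. It is never below $2/3$, and for almost every model it is strictly below $1$. The main step is an anti-concentration theorem for the belief that holds for all policies simultaneously.

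## 1 Introduction

An agent that learns a Partially Observable Markov Decision Process (POMDP) changes its policy as it goes, and would like to keep all of its data. Russo, Metelli and Restelli [13] propose to do so with `Mixed Spectral Estimation`, which pools the samples of $L$ belief-based policies. Their bound on the transition matrix of action $a$ is proportional to
$$\frac{1}{\zeta^{(L)}}\sqrt{\frac{L}{N^{(a)}}},$$
where $N^{(a)}$ counts the plays of $a$. Their online algorithm starts a new episode whenever one of these counts doubles.

In a fully observed MDP, a state-action count certifies accuracy regardless of the policy. The action count of a POMDP need not behave this way. A play of $a$ at belief $b$ tests the transition matrix only on the vector $b$, and the policy chooses the beliefs at which it plays. In [13] this effect is left inside $\zeta^{(L)}$, which depends on the policies and is not bounded in terms of the model. This leads to our question: *How much are $N$ plays of an action worth when the policy decides when to make them?*

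**Contributions.**

- We prove that, in almost every POMDP, no policy can place the belief within distance $r$ of a hyperplane with long-run probability larger than a fixed power of $r$ (Theorem 5.1).
- We give a spectral estimator whose error bound depends on the policy only through observed counts. It needs no minimum action probability, no stationarity and no limit on policy changes (Theorem 5.2).
- We show that its exponent cannot be improved by any estimator on any set of transition matrices of positive measure (Theorem 6.1).
- We deduce that $T^\alpha$ plays guarantee learning if $\alpha>2/(2+d_a)$, and do not if $\alpha<2/(2+d_a)$ (Corollary 6.2). In particular, $T^{0.66}$ plays of an action can leave its transition matrix undetermined.

## 2 Preliminaries

We write $\Delta$ for the simplex over states, $\mathbf 1$ for the all-ones vector, $e_s$ for a basis vector, $\sigma_S$ for the $S$-th singular value and $\dagger$ for the pseudo-inverse. The norm $\|\cdot\|$ is Euclidean or spectral. The constants $c,C>0$ may change from line to line. They may depend on the model and on fixed exponents, but never on the policy, the horizon or the confidence level.

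**Partially Observable MDP.** There are $S$ states, $A$ actions forming a set $\mathcal A$, and $O$ observations, with $2\le S\le O$ and $A\ge2$. The first state has an arbitrary law $\nu$. At time $t$ the agent observes $o_t\sim\mathbb O(\cdot|s_t)$ and plays $a_t$, after which $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$. The matrix $\mathbb O\in\mathbb R^{O\times S}$ is column-stochastic and each $\mathbb T_a$ is row-stochastic. Rewards play no role here.

Let $\Theta$ be the set of models $\theta=(\mathbb O,\{\mathbb T_a\})$ with positive entries. It is an open convex subset of an affine space, and "almost every" refers to Lebesgue measure on it. We denote by $q_{\min}$ and $q_{\max}$ the smallest and largest entries of $\mathbb O$.

**Policies.** A policy is any rule that chooses $a_t$ from the history up to $o_t$ and an independent random seed. This includes every learning algorithm. Conditioning on the seed, we assume throughout that policies are deterministic.

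**Beliefs as Matrix Products.** A *letter* is a pair $x=(o,a)$, and $x_t=(o_t,a_t)$. For a word $w=x_1\cdots x_n$, define
$$D_o=\operatorname{diag}\mathbb O(o|\cdot),\qquad M_{o,a}=\mathbb T_a^\top D_o,\qquad M_w=M_{x_n}\cdots M_{x_1},\qquad f_w(p)=\frac{M_wp}{\mathbf 1^\top M_wp}.$$
Let $\mathcal F_t$ be generated by $x_0,\dots,x_{t-1}$. The law of $s_t$ given $\mathcal F_t$ is the *predictive belief* $p_t$, and $p_{t+1}=f_{x_t}(p_t)$. The law of $o_t$ given $\mathcal F_t$ is $q_t=\mathbb Op_t$. In $n$ steps a policy can produce $O^n$ words, one for each observation sequence. From belief $p$, such a word $w$ has probability $\mathbf 1^\top M_wp$.

For all words $w$ and all $p,p'\in\Delta$,
$$\|f_w(p)-f_w(p')\|\le C_0\eta^{|w|}\|p-p'\|,\qquad \mathbf 1^\top M_wp\ge c_0\,\mathbf 1^\top M_wp'. \tag{1}$$
The first inequality follows from Birkhoff's contraction of the Hilbert metric [3]. Here $\eta\in(0,1)$ is any upper bound on the contraction coefficients of the $\mathbb T_a$. The second follows by comparing $M_{x_1}p$ and $M_{x_1}p'$ entrywise. The constants can be chosen uniformly on compact subsets of $\Theta$.

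## 3 Related Works

**Parameter Estimation in POMDPs.** Spectral methods have been analyzed under stochastic memoryless policies [2], scheduled exploration [16] and uniformly random actions [14]. Zhang, Amin, Zhang and Jaillet [17] obtain parameter bounds for likelihood methods. In the undercomplete case they bound the conditioning of the beliefs at which each action is played, assuming a memoryless policy that gives every action positive probability. We bound essentially the same object with no assumption on the policy.

The closest work is [13]. We do not use its multi-view model, because its identity $\Pr(o_t|s_t,a_t)=\mathbb O(o_t|s_t)$ (Remark 5.1 there) can fail when $a_t$ depends on $o_t$. For example, under $a_t=o_t$ the second view matrix has rank one. With an accurate sensor, this is the belief-based policy that names the likeliest state.

Table 1: Parameter guarantees for undercomplete POMDPs.

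| | Policies | The policy enters through | Explicit in $S,A,O$ |
|---|---|---|:-:|
| [2], [17] | one stochastic memoryless policy | minimum action probability, mixing | ✓ |
| [13] | $L$ belief-based policies | counts, $L$, $\zeta^{(L)}$, mixing | ✓ |
| This work (almost every model) | arbitrary | counts only | ✗ |

Our estimator combines known components: observable operators [10], recovery of emissions as eigenvectors [1], regression on denoised predictions [8], and the Hellinger guarantee for online mixtures (see [5]). It is also classical that feedback can destroy identifiability [4], and that adaptive regression is governed by the smallest eigenvalue of the design [12]. The new part is the determination of how small a policy can make that eigenvalue.

**Products of Matrices.** For i.i.d. strongly irreducible and proximal products, Guivarc'h [6] proved that the stationary measure gives polynomially small mass to neighborhoods of hyperplanes. This does not cover products chosen by a controller, which can react to an observation and cancel it (Proposition 6.3(ii)).

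Building on Hochman [9], Solomyak and Takahashi [15] proved that almost every tuple of positive matrices has exponentially separated products. We borrow their scheme of analytic compactness followed by a union bound. Their theorem separates pairs of products. We must instead keep many products away from every hyperplane, from every starting belief, and do so within the null set of tuples of the form $\mathbb T_a^\top D_o$.

## 4 Problem Formulation

The learner knows $S$ and receives $o_0,a_0,\dots,a_{T-1},o_T$. Let $N^{(o,a)}$ count the occurrences of the letter $(o,a)$, and set
$$N^{(a)}=\sum_oN^{(o,a)},\qquad N_\star=\max_{a,\ o\ne o'}\min\{N^{(o,a)},N^{(o',a)}\}.$$
Thus $N_\star$ is large when some action often follows two different observations. If $A<O$, this holds under every policy. Indeed, by Azuma's inequality, each observation occurs at least $q_{\min}T/2$ times except with probability $Ce^{-cT}$. Two observations share their most frequent action, so $N_\star\ge q_{\min}T/(2A)$.

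The following quantity governs our results.

**Definition 4.1 (Dispersion Exponent).** For a nonempty $\mathcal A'\subseteq\mathcal A$, let
$$\psi_n^{\mathcal A'}(r)=\sup\Pr\big(|u^\top p_n|\le r\big).$$
The supremum ranges over initial laws, unit vectors $u$, and policies that use only actions in $\mathcal A'$. Conditioning on the first letter shows that it is nonincreasing in $n$. Call its limit $\psi^{\mathcal A'}(r)$, and define
$$d(\mathcal A')=\liminf_{r\to0}\frac{\log\psi^{\mathcal A'}(r)}{\log r},\qquad d_\star=d(\mathcal A),\qquad d_a=d(\mathcal A\setminus\{a\}).$$

Note that $d_a$ does not depend on $\mathbb T_a$.

**Proposition 4.2.** *For every $\theta\in\Theta$ and every action $a$,*
$$0\le d_\star\le d_a\le\min\Big\{1,\frac{\log q_{\min}}{\log\eta}\Big\}.$$

The proof is in Appendix A. When each transition matrix is close to a positive matrix of rank one, $\eta$ is small. Hence $d_a$ is arbitrarily small on open sets of models.

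**Learning Objective.** We seek the best bound on $\|\widehat{\mathbb T}_a-\mathbb T_a\|_F$ that holds for all policies and depends on them only through the counts. It will be expressed through
$$\varepsilon_\beta(N,T)=\frac1{\sqrt N}\Big(\frac TN\Big)^{1/\beta},\qquad \varepsilon_\beta(0,T)=\infty.$$

## 5 The Estimation Procedure

### 5.1 Belief Dispersion under Arbitrary Policies

Our main structural result says that a generic POMDP keeps its belief spread out, whatever the agent does.

**Theorem 5.1.** *For almost every $\theta\in\Theta$, we have $d_\star>0$.*

The exceptional set does not depend on the policy, so the policy may be designed with full knowledge of the model. The proof is in Appendix B and has two parts.

- If a policy often lands near a hyperplane, then many words do so. After removing a common prefix and suffix, we find a bounded number of them that differ near both ends.
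- For almost every model, no such tuple of words comes closer than an exponentially small distance to mapping one vector into one hyperplane.

### 5.2 The Forecast Spectral Estimation Procedure

Suppose $\mathbb O$ has rank $S$, and let $B_x=\mathbb OM_x\mathbb O^\dagger$. Under every policy,
$$q_t(o)\,q_{t+1}=\mathbb OM_xp_t=B_xq_t\qquad\text{whenever }x_t=x=(o,a). \tag{2}$$
If $\mathbb T_a$ is invertible, then also
$$B_{o,a}^\dagger B_{o',a}=\mathbb OD_o^{-1}D_{o'}\mathbb O^\dagger,\qquad \mathbb T_a^\top=\mathbb O^\dagger B_{o,a}\mathbb OD_o^{-1}. \tag{3}$$
Algorithm 1 forecasts each observation, solves (2) for the operators, and applies (3). We write $[X]_S$ for the singular value decomposition of $X$ truncated at rank $S$.

---

**Algorithm 1** `Forecast Spectral Estimation`

1. Let $\Theta_T$ be the set of models in $\Theta$ whose entries are multiples of $1/T$. For $t=0,\dots,T$, with $w=x_0\cdots x_{t-1}$, compute
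$$\widehat q_t=\frac{\sum_{\theta'\in\Theta_T}\mathbb O'M'_w\mathbf 1}{\sum_{\theta'\in\Theta_T}\mathbf 1^\top M'_w\mathbf 1},$$
where primes denote the matrices of $\theta'$.
2. For each letter $x=(o,a)$, let $X_x$ have columns $\widehat q_t$ and let $Y_x$ have columns $\widehat q_t(o)\widehat q_{t+1}$, over the times with $x_t=x$. Set $\widehat\sigma_x=\sigma_S(X_x)$ and $\widehat B_x=Y_x[X_x]_S^\dagger$.
3. Choose $a$ and $o\ne o'$ maximizing $\min\{\widehat\sigma_{o,a},\widehat\sigma_{o',a}\}$. Take the eigenvectors of $\widehat B_{o,a}^\dagger\widehat B_{o',a}$ for its $S$ eigenvalues of largest modulus. Scale each to sum to one, and use them as the columns of $\widehat{\mathbb O}$.
4. For each $a$, choose $o$ maximizing $\widehat\sigma_{o,a}$ and set $\widehat{\mathbb T}_a^\top=\widehat{\mathbb O}^\dagger\widehat B_{o,a}\widehat{\mathbb O}\widehat D_o^{-1}$.
5. Project the outputs onto the stochastic matrices in Frobenius norm. Replace any undefined or non-real output by the uniform matrix.

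---

The algorithm uses neither the policy nor the dispersion exponents. Its running time is polynomial in $T$ for fixed $S,A,O$, with a degree that grows with the number of parameters. The following guarantee is proved in Appendix C.

**Theorem 5.2.** *For almost every $\theta\in\Theta$ and all exponents $0<\beta_\star<d_\star$ and $0<\beta_a<d_a$, there is a constant $C$ with the following property. For every policy, initial law, $T\ge O$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$, after one relabeling of the states,*
$$\|\widehat{\mathbb O}-\mathbb O\|_F\le C\log^C(T/\delta)\;\varepsilon_{\beta_\star}(N_\star,T),$$
$$\|\widehat{\mathbb T}_a-\mathbb T_a\|_F\le C\log^C(T/\delta)\Big[\varepsilon_{\beta_\star}(N_\star,T)+\varepsilon_{\beta_a}(N^{(a)},T)\Big]\qquad\text{for all }a.$$

When $N_\star\ge cT$, the first term is of order $T^{-1/2}$. In particular, if $A<O$, every policy yields $\mathbb O$ at rate $\widetilde{\mathcal O}(T^{-1/2})$. It also yields $\mathbb T_a$ at that rate for each action played a constant fraction of the time.

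## 6 Optimality of the Rate

The exponent $1/d_a$ cannot be lowered, even if $\mathbb T_a$ is the only unknown. The next result is proved in Appendix D.

**Theorem 6.1.** *Fix an action $a$, an initial law, and any positive $\mathbb O$ and $\{\mathbb T_{a'}\}_{a'\ne a}$. Let $\beta>d_a$ and $\alpha\in(0,1)$. There are horizons $T_j\to\infty$ and deterministic policies $\pi_j$ for which the following hold, with $N_j=\lceil T_j^\alpha\rceil$.*

1. *For every positive $\mathbb T_a$, with probability tending to one, $N^{(a)}=N_j$ and $N_\star\ge cT_j$.*
2. *Consider any estimator, which may know $\pi_j$ and all the fixed parameters. For almost every $\mathbb T_a$ there is $c'>0$ such that, for infinitely many $j$,*
$$\Pr\Big(\|\widehat{\mathbb T}_a-\mathbb T_a\|_F\ge c'\min\{1,\varepsilon_\beta(N_j,T_j)\}\Big)\ge\frac14 .$$

Like Theorem 5.2, this statement holds at almost every fixed model. Together they settle how many plays are needed.

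**Corollary 6.2.** *Let $\alpha_a=2/(2+d_a)$. Then $\alpha_a\ge2/3$ for every model in $\Theta$, and $\alpha_a<1$ for almost every model. For $\alpha\in(0,1)$, call a sequence of policies with growing horizons $\alpha$-regular if, for some $c>0$, both $N^{(a)}\ge T^\alpha$ and $N_\star\ge cT$ hold with probability tending to one.*

1. *For almost every model and every $\alpha>\alpha_a$, Algorithm 1 is consistent for $\mathbb T_a$ along all $\alpha$-regular sequences.*
2. *Fix all parameters except $\mathbb T_a$, and let $\alpha<\alpha_a$. There is an $\alpha$-regular sequence along which every estimator is inconsistent for almost every $\mathbb T_a$.*

*Proof.* The range of $\alpha_a$ follows from Proposition 4.2 and Theorem 5.1. We have $\varepsilon_\beta(T^\alpha,T)=T^{(1-\alpha)/\beta-\alpha/2}$, and this exponent is negative exactly when $\alpha>2/(2+\beta)$. Apply Theorem 5.2 with $\delta=1/T$, or Theorem 6.1, with an exponent close enough to $d_a$. ∎

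### 6.1 Necessity of the Hypotheses

Neither the count $N_\star$ nor the exceptional set can be dropped from Theorem 5.2. The following is proved in Appendix E.

**Proposition 6.3.** *(i) Let $\theta\in\Theta$ with $\operatorname{rank}\mathbb O=S$. Suppose the policy plays each action $a$ only after one observation $o(a)$. Then an $(S-1)^2$-dimensional family of models, with distinct observation matrices, gives the data the same law.*

*(ii) There is a continuum of models in $\Theta$, with invertible observation and transition matrices, that give the data the same law under one policy. Under this policy $N_\star$ and every $N^{(a)}$ grow linearly.*

## 7 Conclusions and Future Directions

In almost every POMDP, samples from arbitrary policies can be pooled, and counts alone certify the accuracy of the result. In the worst case, $N$ plays out of $T$ are worth about $N(N/T)^{2/d_a}$ samples.

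Several limitations remain. The constants come from a compactness argument and are not explicit. The lower bound holds along a sequence of horizons, and its policies use a clock, so they are not stationary belief-based policies. We make no claim about regret. Natural next steps are an effective lower bound on $d_a$, a faster forecasting step, and an extension to overcomplete models.

## Appendix Organization

- Appendix A proves Proposition 4.2, together with a finite-depth form of Definition 4.1.
- Appendices B, C and D prove Theorems 5.1, 5.2 and 6.1.
- Appendix E proves Proposition 6.3.

## A Proof of Proposition 4.2

Fix $\mathcal A'$ and drop it from the notation. Let $n(r)$ be the least $n\ge1$ with $2C_0\eta^n\le r$. As $r\to0$, we have $n(r)=\log r/\log\eta+\mathcal O(1)$.

**Lemma A.1.** *Let $n\ge n(r)$. There are an $n$-step policy with actions in $\mathcal A'$, a set $W$ of its words, and a unit vector $u$ such that, for every $p\in\Delta$,*
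$$|u^\top f_w(p)|\le2r\ \text{ for all }w\in W,\qquad \sum_{w\in W}\mathbf 1^\top M_wp\ge\frac{c_0}2\psi_n(r).$$
*Hence $\psi_n(r)\le(2/c_0)\psi(2r)$. In particular, if $0<\beta<d(\mathcal A')$, then*
$$\psi_n(r)\le Cr^\beta\qquad\text{for all }r>0\text{ and }n\ge n(r). \tag{4}$$

*Proof.* Choose $\nu$, $u$ and a policy that attain half of the supremum $\psi_n(r)$. Let $W$ consist of its words with $|u^\top f_w(\nu)|\le r$. The first two inequalities follow from (1). Running this policy in the last $n$ steps of any longer horizon gives $\psi(2r)\ge c_0\psi_n(r)/2$. Finally, $\beta<d(\mathcal A')$ implies $\psi(r)\le Cr^\beta$ for all $r>0$. ∎

*Proof of Proposition 4.2.* The first two inequalities are immediate from the definition.

Let $r\le1$. The coordinate $p_n(1)$ lies within $r/2$ of some number $z$ with probability at least $r/2$. Since $\|e_1-z\mathbf 1\|\ge1/\sqrt2$, normalizing this vector gives $\psi_n(r)\ge r/2$. Thus $d_a\le1$.

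Choosing $u$ orthogonal to one possible value of $p_n$ gives $\psi_n(r)\ge q_{\min}^n$. By Lemma A.1, $\psi(2r)\ge(c_0/2)q_{\min}^{n(r)}$, which gives the remaining bound. ∎

## B Proof of Theorem 5.1

**Notation.** Let $Q=OA$, $K_0=Q^{S-2}$ and $K=2K_0+1$. Write $\bar M_w=M_w/(\mathbf 1^\top M_w\mathbf 1)$. A $K$-tuple of words of a common length $\ell\ge m$ is *$m$-spread* if both of the following hold:

- the strings of their first $m$ observations are pairwise distinct;
- the strings of their last $m$ letters are pairwise distinct.

For a tuple $H=(H_1,\dots,H_K)$ of real $S\times S$ matrices, set
$$\Phi(H)=\min_{\|u\|=\|b\|=1}\ \max_i|u^\top H_ib|.$$

Let $\mathcal Z$ be the set of complex tuples for which some nonzero $u,b\in\mathbb C^S$ satisfy $u^\top H_ib=0$ for all $i$. It is the projection of an algebraic set along a product of projective spaces. By the main theorem of elimination theory, it is the common zero set of finitely many polynomials. Let $R$ be the sum of their squared moduli, viewed as a real polynomial on real tuples. Its real zeros are exactly the real points of $\mathcal Z$.

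For unit $u,b$, replacing each $H_i$ by $H_i-(u^\top H_ib)ub^\top$ gives a point of $\mathcal Z$. Since $R$ is Lipschitz on bounded sets,
$$|R(H)|\le C\,\Phi(H)\qquad\text{for all tuples with entries in }[0,1]. \tag{5}$$

The first lemma uses the complex contraction argument found in [7] and [15].

**Lemma B.1.** *Every $\theta_0\in\Theta$ is the center of a complex ball on which all the maps $\theta\mapsto\bar M_w$ are holomorphic and uniformly bounded.*

*Proof.* Choose $k$ with $C_0\eta^k\le1/4$ at $\theta_0$, and call a word of length between $k$ and $2k-1$ a *block*. Let $\Delta_\varrho$ be the $\varrho$-neighborhood of $\Delta$ in $\{p\in\mathbb C^S:\mathbf 1^\top p=1\}$, which is convex.

There are finitely many blocks. By (1) and continuity, there are $\varrho>0$ and a complex ball $U$ around $\theta_0$ such that, on $U\times\Delta_\varrho$ and for every block $v$:

- the function $g_v(p)=\mathbf 1^\top M_vp$ is bounded away from zero in modulus;
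- the derivative of $f_v$ in $p$ has norm at most $1/2$.

Shrink $U$ so that $f_v(p)$ stays within $\varrho/2$ of its value at $\theta_0$, for all $p\in\Delta$. Then each $f_v$ is a $\frac12$-contraction of $\Delta_\varrho$ into itself.

Split a word $w$ of length at least $k$ into blocks $v_0,v_1,\dots$. Let $p^{(i)}$ and $\bar p^{(i)}$ be the images of $e_s$ and $\mathbf 1/S$ after $i$ blocks. Then $\|p^{(i)}-\bar p^{(i)}\|\le2^{1-i}$ and $\mathbf 1^\top M_w\mathbf 1=S\prod_ig_{v_i}(\bar p^{(i)})\neq0$. Moreover,
$$\bar M_we_s=\frac1S\,f_w(e_s)\prod_i\frac{g_{v_i}(p^{(i)})}{g_{v_i}(\bar p^{(i)})}.$$
The $i$-th factor is $1+\mathcal O(2^{-i})$, so the right side is uniformly bounded. Shrinking $U$ once more handles the finitely many shorter words. ∎

For a tuple of words $\mathbf w$, write $F_{\mathbf w}(\theta)=R(\bar M_{w_1},\dots,\bar M_{w_K})$.

**Lemma B.2.** *Fix $m$. Every sequence of $m$-spread tuples with lengths tending to infinity has a subsequence along which $F_{\mathbf w}$ converges, locally uniformly on $\Theta$, to a real-analytic function that is not identically zero.*

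*Proof.* By Lemma B.1 and Montel's theorem, we may assume that each $\bar M_{w_i}$ converges locally uniformly, together with its derivatives, to an analytic limit $H_i$. By a diagonal argument, we may also assume that for each $k$ two symbols of $w_i$ are eventually constant: its $k$-th observation $o^i_k$, and its $k$-th letter from the end $x^i_{-k}$.

By (1), $H_i$ has rank one on $\Theta$. Its entries sum to one, so
$$H_i=y_iz_i^\top,\qquad y_i=H_i\mathbf 1,\qquad z_i=H_i^\top\mathbf 1.$$

*Claim.* For each set $I$ of $K_0+1$ indices, the vectors $(y_i)_{i\in I}$ span $\mathbb R^S$ at some $\theta\in\Theta$. The same holds for $(z_i)_{i\in I}$.

The claim implies the lemma. By analyticity, each of these finitely many spanning properties holds almost everywhere, so all of them hold at a common $\theta$. There, a nonzero $u\in\mathbb C^S$ annihilates at most $K_0$ of the $y_i$, and a nonzero $b$ annihilates at most $K_0$ of the $z_i$. Since $K>2K_0$, some $u^\top H_ib$ is nonzero. Hence $R(H)\ne0$.

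*Proof of the claim.* Let $\phi_1,\dots,\phi_{S-1}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $\phi=\sum_j\phi_j$. For $\mu_1,\dots,\mu_{S-1}\in(-1/S,1/S)$, the matrix
$$P=\tfrac1S\mathbf 1\mathbf 1^\top+\sum_j\mu_j\phi_j\phi_j^\top$$
is positive, symmetric and stochastic. Choose real numbers $\xi_o$ and $\chi_a$ such that $\sum_o\xi_o=0$ and the $Q$ numbers $\gamma_{o,a}=\xi_o+\chi_a$ are distinct. Consider the curve
$$\mathbb O(o|s)=\frac{1+\tau\xi_o\phi(s)}O,\qquad \mathbb T_a^\top=P+\frac{\tau\chi_a}SP\phi\mathbf 1^\top,$$
which lies in $\Theta$ for small $\tau$. Along it, $O\cdot M_x=P+\tau E_x+\mathcal O(\tau^2)$, where for $x=(o,a)$
$$E_x=\frac{\chi_a}SP\phi\mathbf 1^\top+\xi_oP\operatorname{diag}(\phi),\qquad E_x\mathbf 1=\gamma_xP\phi,\qquad E_x^\top\mathbf 1=\xi_o\phi .$$
In particular $\mathbf 1^\top E_x\mathbf 1=0$. So for $w=x_1\cdots x_\ell$, at $\tau=0$,
$$\bar M_w=\frac{P^\ell}S,\qquad \frac{d}{d\tau}\bar M_w=\frac1S\sum_{k=1}^\ell P^{\ell-k}E_{x_k}P^{k-1}.$$
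Passing to the limit, at $\tau=0$ we get $y_i=z_i=\mathbf 1/S$ and
$$S\,\phi_j^\top\dot y_i=g_i(\mu_j),\quad\text{where } g_i(\mu)=\sum_{k\ge1}\gamma_{x^i_{-k}}\mu^k,$$
$$S\,\phi_j^\top\dot z_i=h_i(\mu_j),\quad\text{where } h_i(\mu)=\sum_{k\ge1}\xi_{o^i_k}\mu^{k-1}.$$

The tuples are $m$-spread, so the series $g_i$ are pairwise distinct. Each of their coefficients takes at most $Q$ values. An affine space of sequences of dimension $e$ projects injectively onto some $e$ coordinates, so it contains at most $Q^e$ such series. Since $|I|>Q^{S-2}$, there are indices $i_0,\dots,i_{S-1}\in I$ for which the $S-1$ functions $g_{i_l}-g_{i_0}$ are linearly independent.

We can therefore choose the $\mu_j$ so that the matrix $[(g_{i_l}-g_{i_0})(\mu_j)]_{l,j}$ is invertible. As $\tau\to0$, the vectors $y_{i_0}$ and $(y_{i_l}-y_{i_0})/\tau$ then converge to a basis of $\mathbb R^S$. So the $(y_i)_{i\in I}$ span for small $\tau\ne0$. The series $h_i$ are also pairwise distinct, and the same argument applies to the $z_i$. ∎

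**Lemma B.3 (Exponential Separation).** *For almost every $\theta$ and every $m$, there are $c_1\in(0,1)$ and $\ell_0$ such that*
$$\Phi(\bar M_{w_1},\dots,\bar M_{w_K})\ge c_1^\ell$$
*for all $m$-spread tuples of length $\ell\ge\ell_0$.*

*Proof.* Cover $\Theta$ by countably many closed real balls $\mathcal B\subset\Theta$ with the following property: if $\mathcal B$ has radius $\varrho$, the concentric closed complex ball of radius $9\varrho$ lies in a ball from Lemma B.1. It suffices to treat one $\mathcal B$ and one $m$. Rescale $R$ so that all $|F_{\mathbf w}|\le1$ on the complex ball.

A nonzero analytic function on $\Theta$ cannot vanish on $\mathcal B$. By Lemma B.2, there is thus $\kappa\in(0,1/2]$ with $\max_{\mathcal B}|F_{\mathbf w}|\ge\kappa$ for all sufficiently long $m$-spread tuples. For these tuples we show, with $\rho=1/\log_2(1/\kappa)$, that
$$\operatorname{Leb}\{\theta\in\mathcal B:|F_{\mathbf w}(\theta)|\le\varepsilon\}\le C\varepsilon^\rho\qquad\text{for }\varepsilon<\kappa^5. \tag{6}$$

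Let $\theta_1$ be a maximizer, let $e$ be a real unit direction, and put $G(z)=F_{\mathbf w}(\theta_1+8\varrho ze)$. Then $|G|\le1$ on the closed unit disc and $|G(0)|\ge\kappa$. By Jensen's formula, the zeros $z_1,\dots,z_k$ of $G$ in $|z|\le1/2$ satisfy $2^k\le1/\kappa$.

Let $G_1=G/\prod_i(z-z_i)$. The maximum principle gives $|G_1|\le1/\kappa$, and we have $|G_1(0)|\ge\kappa$. The function $-\log(\kappa|G_1|)$ is nonnegative and harmonic on $|z|<1/2$. Harnack's inequality then gives $|G_1|\ge\kappa^5$ on $|z|\le1/4$.

So if $|z|\le1/4$ and $|G(z)|\le\varepsilon$, then $z$ is within $(\varepsilon\kappa^{-5})^\rho$ of some $z_i$. All points of $\mathcal B$ on this line have $|z|\le1/4$. Integrating in polar coordinates around $\theta_1$ proves (6).

There are at most $Q^{K\ell}$ tuples of length $\ell$. Choose $c_2>0$ with $Q^Kc_2^\rho<1$. By (6) and the Borel–Cantelli lemma, almost every $\theta\in\mathcal B$ satisfies $|F_{\mathbf w}(\theta)|>c_2^\ell$ for all sufficiently long $m$-spread tuples. By (5), we can take $c_1=c_2/2$. ∎

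*Proof of Theorem 5.1.* Take $\theta$ as in Lemma B.3, with all $\mathbb T_a$ invertible. Set
$$\sigma=\min_x\sigma_S(M_x)\in(0,1],\qquad \omega=q_{\max}^{-1/4}>1.$$
Choose $m$ with $\omega^m\ge2K$, take $c_1,\ell_0$ from Lemma B.3, and let $c_3=c_1\sigma/2$.

Fix a policy, an initial law $\nu$ and a unit vector $u$. Let $W$ be the set of length-$n$ words of the policy with $|u^\top f_w(\nu)|\le c_3^n$. We show that $|W|<\omega^{2n}$ once $n$ exceeds a constant depending only on $\theta$. Suppose instead that $|W|\ge\omega^{2n}$.

**Extracting a spread tuple.** For a prefix $w'$ and a suffix $w''$ with $\ell=n-|w'|-|w''|\ge0$, let $V=\{v:w'vw''\in W\}$. Choose $w',w''$ to maximize $|V|\omega^{-\ell}$. Comparing with the empty prefix and suffix gives $Q^\ell\ge|V|\ge\omega^n$. Hence $\ell\ge\max\{m,\ell_0\}$ for large $n$.

By maximality, at most a fraction $\omega^{-m}\le1/(2K)$ of $V$ begins with any given $m$ letters. The same holds for endings. We can therefore greedily select $v_1,\dots,v_K\in V$ whose first $m$ letters form distinct strings, and likewise for their last $m$ letters. The policy is deterministic and the prefix $w'$ is common, so the first $m$ observations determine the first $m$ letters. The tuple is therefore $m$-spread.

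**Reaching a contradiction.** Word probabilities are at most one, so $|u^\top M_{w''}M_{v_i}M_{w'}\nu|\le c_3^n$ for all $i$. We also have
$$\|M_{w''}^\top u\|\ge\sigma^{|w''|},\qquad \mathbf 1^\top M_{v_i}\mathbf 1\ge\|M_{v_i}\|\ge\sigma^\ell,\qquad \|M_{w'}\nu\|\ge\sigma^{|w'|}/\sqrt S .$$
For large $n$ it follows that
$$\Phi(\bar M_{v_1},\dots,\bar M_{v_K})\le\sqrt S\,(c_1/2)^n<c_1^\ell,$$
which contradicts Lemma B.3.

Each word has probability at most $q_{\max}^n$. Hence $\psi^{\mathcal A}(c_3^n)\le\psi^{\mathcal A}_n(c_3^n)\le q_{\max}^{n/2}$ for all large $n$. By monotonicity in $r$,
$$d_\star\ge\frac{\log q_{\max}}{2\log c_3}>0.\qquad∎$$

## C Proof of Theorem 5.2

**Notation.** We assume that $d_\star>0$, that $\mathbb O$ has rank $S$ and that every $\mathbb T_a$ is invertible. We also assume that, for all $o\ne o'$, the $S$ ratios $\mathbb O(o'|s)/\mathbb O(o|s)$ are distinct. All of this holds for almost every $\theta$. The outputs are stochastic matrices, so their errors are bounded and we may take $T$ large.

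Let $Z_x$ be the matrix with columns $p_t$, over the times with $x_t=x$. Define
$$\lambda_x=\sigma_S(Z_x)^2=\min_{\|u\|=1}\sum_{t:x_t=x}(u^\top p_t)^2,$$
$$\lambda^{(a)}=\max_o\lambda_{o,a},\qquad \lambda_\star=\max_{a,\ o\ne o'}\min\{\lambda_{o,a},\lambda_{o',a}\}.$$
Finally, let $n=\max\{n(1/T),\lceil\log(T/\delta)\rceil\}$, so that $n\le C\log(T/\delta)$.

**Lemma C.1 (Forecast Error).** *With probability at least $1-\delta/2$, we have $\sum_{t=0}^T\|\widehat q_t-q_t\|^2\le Cn$.*

*Proof.* Rounding $\theta$ gives a model in $\Theta_T$ whose entries are at least $1-C/T$ times those of $\theta$. The likelihood is a sum of products of $2T+1$ entries and one initial probability, and $\mathbf 1/S\ge\nu/S$. So this model, started uniformly, has likelihood at least $c\prod_tq_t(o_t)$.

The product $\prod_t\widehat q_t(o_t)$ telescopes to the average likelihood over $\Theta_T$, and $|\Theta_T|\le T^C$. On every trajectory, therefore,
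$$\sum_t\log\frac{q_t(o_t)}{\widehat q_t(o_t)}\le C\log T.$$
Let $\rho_t=\sum_o\sqrt{q_t(o)\widehat q_t(o)}$. The product $\prod_t\rho_t^{-1}\sqrt{\widehat q_t(o_t)/q_t(o_t)}$ has mean one. By Markov's inequality, $-\sum_t\log\rho_t\le C\log T+\log(2/\delta)$ with probability at least $1-\delta/2$. Conclude with $-\log\rho_t\ge1-\rho_t\ge\|\widehat q_t-q_t\|_1^2/8$. ∎

**Lemma C.2 (Error in Terms of the Design).** *On the event of Lemma C.1, after one relabeling,*
$$\|\widehat{\mathbb O}-\mathbb O\|_F\le C\sqrt{\frac n{\lambda_\star}},\qquad \|\widehat{\mathbb T}_a-\mathbb T_a\|_F\le C\sqrt{\frac n{\lambda_\star}}+C\sqrt{\frac n{\lambda^{(a)}}}.$$

*Proof.* By (2) and Lemma C.1, both $\|X_x-\mathbb OZ_x\|$ and $\|Y_x-\mathbb OM_xZ_x\|$ are at most $C\sqrt n$. Hence
$$\|Y_x-B_xX_x\|\le C\sqrt n,\qquad \widehat\sigma_x\ge\sigma_S(\mathbb O)\sqrt{\lambda_x}-C\sqrt n. \tag{7}$$

Suppose $\widehat\sigma_x>0$. Then $\Pi=\mathbb O\mathbb O^\dagger$ and $\widehat\Pi=X_x[X_x]_S^\dagger$ are orthogonal projectors of rank $S$, and
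$$\widehat B_x-B_x\widehat\Pi=(Y_x-B_xX_x)[X_x]_S^\dagger,\qquad (I-\Pi)\widehat\Pi=(I-\Pi)(X_x-\mathbb OZ_x)[X_x]_S^\dagger .$$
Both right sides have norm at most $C\sqrt n/\widehat\sigma_x$. Projectors of equal rank satisfy $\|\Pi(I-\widehat\Pi)\|=\|(I-\Pi)\widehat\Pi\|$, and $B_x=B_x\Pi$. Therefore
$$\|\widehat B_x-B_x\|\le C\sqrt n/\widehat\sigma_x. \tag{8}$$

Each claimed bound is trivial unless the ratios $n/\lambda$ appearing in it are below a small constant. In that case (7), (8) and the selection rules apply. They show that the two operators used in Step 3 have error at most $C\sqrt{n/\lambda_\star}$, and that the one used for $a$ in Step 4 has error at most $C\sqrt{n/\lambda^{(a)}}$.

By (3), Steps 3 and 4 return the true model on exact inputs. They are also locally Lipschitz there, for three reasons:

- $\widehat B_x$ has rank at most $S$, hence exactly $S$ when it is close to $B_x$.
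- The pseudo-inverse is locally Lipschitz at constant rank.
- The nonzero eigenvalues of $\mathbb OD_o^{-1}D_{o'}\mathbb O^\dagger$ are positive and simple. Under small real perturbations they remain real, and their normalized eigenvectors vary smoothly.

The final projection does not increase the error. ∎

**Lemma C.3 (Design in Terms of the Counts).** *With probability at least $1-\delta/2$, for all $a$,*
$$\lambda_\star+Cn^2\ge c\,\varepsilon_{\beta_\star}(N_\star,T)^{-2},\qquad \lambda^{(a)}+Cn^2\ge c\,n^{-C}\,\varepsilon_{\beta_a}(N^{(a)},T)^{-2}.$$

*Proof.* **Concentration.** Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable for $n\le t<T$, and let $m_t=\mathbb E[I_t|\mathcal F_{t-n}]$. Within each residue class modulo $n$, the product $\prod_t2^{I_t}e^{-m_t}$ has mean at most one. So with probability at least $1-\delta'$,
$$\sum_tI_t\le2\sum_tm_t+2n\log(n/\delta'). \tag{9}$$

Fix an action $a$. We use two kinds of times:

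- a time $t\ge n$ is *fresh* if $a$ is not played in $[t-n,t)$;
- a time $t\ge2n$ is *stale* if $a$ is played in $[t-2n,t-n)$.

Staleness is $\mathcal F_{t-n}$-measurable, and there are at most $nN^{(a)}$ stale times. For $r\ge1/T$, inequality (4) gives
$$\Pr(|u^\top p_t|\le r\mid\mathcal F_{t-n})\le Cr^{\beta_\star},\qquad \Pr(t\text{ fresh},\ |u^\top p_t|\le r\mid\mathcal F_{t-n})\le Cr^{\beta_a}.$$
For the second bound, replace $a$ by another action in the continuation of the policy. This leaves every word that avoids $a$ unchanged.

Apply (9) for every $a$, every $u$ in a $(1/T)$-net of the sphere, and every radius in $\{1/T,2/T,\dots,3\}$. There are at most $T^C$ cases. Passing from an arbitrary $u$ and $r\ge1/T$ to these at most triples the radius. Hence, with probability at least $1-\delta/2$, the following holds for all unit $u$ and all $r\in[1/T,1]$:
$$\#\{t\in\mathcal T:|u^\top p_t|\le r\}\le C_1(r^\beta V+n^2). \tag{10}$$
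Here $C_1\ge1$, and $(\mathcal T,\beta,V)$ is any row of this table:

| $\mathcal T$ | $\beta$ | $V$ |
|---|---|---|
| all times | $\beta_\star$ | $T$ |
| fresh times | $\beta_a$ | $T$ |
| stale times | $\beta_\star$ | $nN^{(a)}$ |

**From counting to conditioning.** Let $J\subseteq\mathcal T$ be a nonempty set of times that carry the same letter $x$. Put $r=(|J|/(4C_1V))^{1/\beta}\le1$.

If $|J|\ge4C_1n^2$ and $r\ge1/T$, then (10) shows that, for each $u$, at least half of $J$ satisfies $|u^\top p_t|>r$. Thus $\lambda_x\ge|J|r^2/2$. Otherwise $|J|r^2\le4C_1n^2$. In both cases,
$$\lambda_x+Cn^2\ge c\,|J|\,(|J|/V)^{2/\beta}. \tag{11}$$
Applying (11) with the first row to the two letters that define $N_\star$ proves the first claim.

**Isolated and clustered plays.** Write $N=N^{(a)}$. The second claim is trivial for $N<8n$, so assume $N\ge8n$.

If a play of $a$ at time $t\ge2n$ is not stale, then the first play of $a$ in $[t-n,t]$ is fresh. So with $F$ fresh plays, at most $(n+1)F+2n$ plays are not stale. One of two cases must therefore hold.

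- *At least $N/2$ plays are stale.* At least $N/(2O)$ of them share a letter. Then (11) gives $\lambda^{(a)}+Cn^2\ge cNn^{-2/\beta_\star}$.
- *At least $N/(8n)$ plays are fresh.* At least $N/(8nO)$ of them share a letter. Then (11) gives $\lambda^{(a)}+Cn^2\ge c\,n^{-1-2/\beta_a}N(N/T)^{2/\beta_a}$.

Either bound implies the second claim. ∎

*Proof of Theorem 5.2.* The errors are bounded by a constant, and
$$\min\{1,\sqrt{n/\lambda}\}\le Cn/\sqrt{\lambda+n^2}\qquad\text{for all }\lambda\ge0.$$
Combine this with Lemmas C.2 and C.3, and use $n\le C\log(T/\delta)$. ∎

## D Proof of Theorem 6.1

**Construction of the Policies.** Choose $\beta'\in(d_a,\beta)$ and a sequence $r_j\to0$ with $\psi^{\mathcal A\setminus\{a\}}(r_j)\ge r_j^{\beta'}$. Let $T_j=\lceil r_j^{-\beta/(1-\alpha)}\rceil$, so that $N_j/T_j\sim r_j^\beta$. Writing $\bar\varepsilon_j=\min\{1,\varepsilon_\beta(N_j,T_j)\}$, we get
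$$\bar\varepsilon_j^{\,2}\,r_j^2\,N_j\le C. \tag{12}$$

Apply Lemma A.1 to the POMDP with action $a$ deleted, with $n=n(r_j)$. This gives an $n$-step policy avoiding $a$, a set of words $W$ and a vector $u$, none of which depends on $\mathbb T_a$. Fix an action $\bar a\ne a$. The policy $\pi_j$ repeats the following block of $2n+1$ steps.

1. Play $\bar a$ for $n$ steps.
2. Follow the $n$-step policy.
3. Play $a$ if the word just produced lies in $W$, the current observation is $1$, and $a$ has been played fewer than $N_j$ times. Otherwise play $\bar a$.

**Proof of Part 1.** Given the past, each block produces a word of $W$ followed by observation $1$ with probability at least $cr_j^{\beta'}$. So the number of such blocks dominates a binomial variable with mean at least $cT_jr_j^{\beta'}/\log(1/r_j)$. The ratio of this mean to $N_j$ tends to infinity. Hence $N^{(a)}=N_j$ with probability tending to one.

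A constant fraction of all steps belongs to the first phase of a block. At each of them, observations $1$ and $2$ each have conditional probability at least $q_{\min}$. Hence $N_\star\ge cT_j$ with probability tending to one.

**An Almost Invisible Perturbation.** For $h>0$, let $\Gamma_j$ be the positive multiple of $D_1^{-1}u(e_1-e_2)^\top$ with Frobenius norm $h\bar\varepsilon_j$. Its rows sum to zero. Suppose that $\mathbb T_a$ and $\mathbb T'_a=\mathbb T_a+\Gamma_j$ both lie in a fixed compact set of positive stochastic matrices. Let $p_t$ and $p'_t$ be their beliefs along the same trajectory of $\pi_j$.

If $a_t\ne a$, then $p'_{t+1}=f_{x_t}(p'_t)$. If $a_t=a$, the preceding $n$ letters form a word of $W$, on which the two models agree. So $|u^\top p'_t|\le2r_j$, and
$$\|p'_{t+1}-f_{x_t}(p'_t)\|=\frac{\|\Gamma_j^\top D_1p'_t\|}{\mathbf 1^\top D_1p'_t}\le Ch\bar\varepsilon_jr_j .$$
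Telescoping with (1) gives
$$\|p'_t-p_t\|\le Ch\bar\varepsilon_jr_j\sum_{i<t:\,a_i=a}\eta^{t-1-i}.$$
Action $a$ is played at most $N_j$ times, so (12) yields $\sum_t\|p'_t-p_t\|^2\le Ch^2$. All observation probabilities are at least $q_{\min}$. By the chain rule, the two trajectory laws satisfy
$$\mathrm{KL}\le C\,\mathbb E\sum_t\|p'_t-p_t\|^2\le C_2h^2. \tag{13}$$
The constant $C_2$ is uniform over the compact set and over $j$.

**Proof of Part 2.** Fix an estimator and define
$$\kappa_j(\mathbb T_a)=\inf\Big\{c>0:\ \Pr\big(\|\widehat{\mathbb T}_a-\mathbb T_a\|_F\ge c\,\bar\varepsilon_j\big)<\tfrac14\Big\}.$$
If Part 2 fails, then $\kappa_j\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on a compact set $\mathcal G$ of positive stochastic matrices that still has positive measure. By Steinhaus's theorem, $\mathcal G-\mathcal G$ contains a neighborhood of zero in the space of matrices with zero row sums.

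Choose $h$ so small that every $\Gamma_j$ lies in this neighborhood and $C_2h^2\le1/2$. Take $j$ with $\kappa_j<h/2$ on $\mathcal G$, and take $\mathbb T_a,\mathbb T'_a\in\mathcal G$ with difference $\Gamma_j$. The events
$$\|\widehat{\mathbb T}_a-\mathbb T_a\|_F<h\bar\varepsilon_j/2\qquad\text{and}\qquad\|\widehat{\mathbb T}_a-\mathbb T'_a\|_F<h\bar\varepsilon_j/2$$
are disjoint, and each has probability above $3/4$ under its own model. So the total variation distance between the two laws exceeds $1/2$. By (13) and Pinsker's inequality it is at most $1/2$, a contradiction. ∎

## E Proof of Proposition 6.3

**Part (i).** We use the change-of-basis ambiguity familiar from hidden Markov models [11]. Consider matrices $G$ close to the identity with $\mathbf 1^\top G=\mathbf 1^\top$ and $G\nu=\nu$. They form a family of dimension $(S-1)^2$. Define
$$\mathbb O^G=\mathbb OG^{-1},\qquad (\mathbb T_a^G)^\top=GM_{o(a),a}G^{-1}\big(D^G_{o(a)}\big)^{-1},$$
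where $D_o^G=\operatorname{diag}\mathbb O^G(o|\cdot)$.

These matrices are positive by continuity. They are stochastic because $\mathbf 1^\top G^{-1}=\mathbf 1^\top$ and
$$\mathbf 1^\top GM_{o,a}G^{-1}=\mathbf 1^\top D_oG^{-1}=\mathbf 1^\top D_o^G.$$
Every letter used by the policy satisfies $M_x^G=GM_xG^{-1}$. So each of its words keeps the probability $\mathbf 1^\top M_w\nu$. Since $\mathbb O$ has rank $S$, different $G$ give different $\mathbb O^G$.

**Part (ii).** Let $S=O=2$ and let $\nu$ be uniform. Choose a positive invertible $\mathbb O$, and an action $\bar a$ with a positive invertible transition matrix. Add four actions indexed by the pairs $(o,o')$.

For each pair, let $b$ be the posterior after starting from $\nu$, observing $o$, playing $\bar a$ and observing $o'$. For $h\in(0,1/2)$, set
$$\mathbb T_{(o,o')}(1|1)=\tfrac12+hb(2),\qquad \mathbb T_{(o,o')}(1|2)=\tfrac12-hb(1).$$
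This matrix is positive, has determinant $h$, and sends $b$ to $\nu$.

Let the policy play $\bar a$ at even times and $(o_{t-1},o_t)$ at odd times. Then $p_t=\nu$ at every even time. The successive pairs of observations are therefore i.i.d., with a law that has full support and does not depend on $h$. Hence $N_\star$ and all action counts grow linearly, while the data have the same law for every $h$. ∎
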